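# A short proof of the duality theorems for optimal investment under risk and ambiguity aversion

Claude

*Autonomous unpublished manuscript*

**Abstract:** Schied (2007) developed the duality theory of optimal investment for penalized worst-case utility functionals. His setting is an arbitrage-free semimartingale market, a utility function on the positive half-line with the Inada conditions, and dominated priors whose penalty comes from a convex risk measure that is continuous from below. We give a short proof of his two main theorems in this setting. If the value function is finite, one minimax argument and one application of Fatou's lemma yield the conjugacy relations, the minimax identity, and a dual solution at the same time. Under Schied's finiteness condition on the dual problems of the equivalent priors, a similar use of Fatou's lemma yields optimal strategies. The duality theory for a single prior is not used.

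**Key words:** Robust utility maximization, ambiguity, convex risk measures, convex duality, minimax theorem

## 1 Introduction

An investor who distrusts any single probabilistic model may assess a payoff under many models and discount the less plausible ones. The axioms of Maccheroni, Marinacci, and Rustichini [11] lead in this way to the functional

$$\Phi(g):=\inf_{Q}\big(E_Q[\,U(g)\,]+\gamma(Q)\big), \tag{1}$$

with a utility function $U$ and a penalty function $\gamma$. Penalties with values in $\{0,\infty\}$ give the preferences of Gilboa and Schmeidler [7]. For these, the duality theory of Kramkov and Schachermayer [9, 10] was extended by Quenez [13] and by Schied and Wu [16]. The general case is due to Schied [15, Theorems 2.4 and 2.6]. The purpose of this paper is to prove these two theorems, with all their assertions, by a shorter route.

The proof in [15] first interchanges the optimization over strategies and priors, and then applies [9, 10] to each prior. This works only for priors equivalent to the reference measure, whereas the worst-case prior need not be equivalent. Several approximation arguments, based on lemmas from [16], bridge this gap. Two separate compactness arguments then give a dual solution and the lower semicontinuity of the dual value function.

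Later work has taken several directions. Gushchin [8] treats (1) in an abstract market. He also reduces the robust problem to the standard one by a minimax theorem, and he obtains those duality results that need no condition of asymptotic elasticity type. Owari [12] avoids this reduction for utility functions on the whole real line. He gets duality and dual attainment together from Fenchel's theorem, after computing conjugates of robust integral functionals on finitely additive measures. Backhoff Veraguas and Fontbona [1] use modular spaces to handle noncompact sets of priors. Bartl, Kupper, and Neufeld [2] allow nondominated priors and apply a minimax theorem with compact sets of priors and pricing measures.

Our proof rests on one statement, Lemma 4.3. If $u$ is the robust value function and $c=\sup_x(u(x)-xy)$ is finite, then some prior and some deflator at level $y$ have dual cost at most $c$. Since the opposite inequality is trivial, this gives conjugacy and dual attainment at once. The lower semicontinuity of the dual value function and the minimax identity become consequences. No duality theorem for a fixed prior is needed, so no prior has to be approximated by equivalent ones. Finitely additive measures do not appear. The uniform integrability lemmas for utilities in [9, 10] are replaced by two direct estimates, in which the budget constraint limits the loss in Fatou's lemma to an arbitrarily small amount.

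The ingredients have precedents. Applying the minimax theorem to truncated claims is the device of [9, Lemma 3.4]. Here we truncate from both sides and let the minimizing player choose the prior along with the deflator. Such pairs are the dual variable in Föllmer and Gundel [5] and in [2, 12, 15, 16]. The description of the dual integrand as a supremum of linear functions is standard and is used in [12]. Lemmas 4.1 and 4.2 are known (see [6] and [15]) and are reproved in a few lines. The convexity argument for maximal solutions and the analysis of equality in the conjugate inequality follow [15].

Section 2 states the theorems. Section 3 gives two examples concerning their hypotheses. Section 4 contains the proofs, which do not depend on Section 3.

## 2 Statement of main results

Let $(\Omega,\mathcal F,(\mathcal F_t)_{0\le t\le T},\mathbb P)$ satisfy the usual conditions. We take $\mathcal F_0$ trivial and $\mathcal F=\mathcal F_T$. These conventions are tacit in [15], where density processes run from $1$ to $dQ/d\mathbb P$.

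The utility function $U:(0,\infty)\to\mathbb R$ is strictly increasing, strictly concave, and $C^1$, with $U'(0+)=\infty$ and $U'(\infty-)=0$. We put $U(0):=U(0+)$ and

$$V(y):=\sup_{x>0}\big(U(x)-xy\big),\qquad y\ge0.$$

The function $V$ is finite on $(0,\infty)$, and it is strictly decreasing and strictly convex where it is finite. Let $I:=-V'=(U')^{-1}$. For $x,y\ge 0$ we have $U(x)\le V(y)+xy$, with equality if and only if $y>0$ and $x=I(y)$.

The penalty $\gamma$ is defined on the probability measures $Q\ll\mathbb P$ and is normalized by $\inf\gamma=0$. It is the minimal penalty function of a convex risk measure $\rho$ on $L^\infty$:

$$\rho(\xi)=\sup_{Q\ll\mathbb P}\big(E_Q[-\xi]-\gamma(Q)\big),\qquad \gamma(Q)=\sup_{\xi\in L^\infty}\big(E_Q[-\xi]-\rho(\xi)\big). \tag{2}$$

We write $\mathcal Q:=\{Q\ll \mathbb P\,|\,\gamma(Q)<\infty\}$ and $\mathcal Q_e:=\{Q\in\mathcal Q\,|\,Q\sim\mathbb P\}$. The infimum in (1) runs over $\mathcal Q$. As in [15], an expectation equals $-\infty$ whenever the negative part of the integrand is not integrable. Thus $\Phi$ is increasing, and it is concave on the convex set of all $g\ge0$ with $\Phi(g)>-\infty$.

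Discounted prices are given by a $d$-dimensional semimartingale $S$. The set $\mathcal X(x)$ consists of the nonnegative processes $X=X_0+\int\theta\,dS$, where $X_0\le x$ and $\theta$ is predictable and $S$-integrable. The following assumption holds throughout.

**Assumption 2.1** *There is a measure $P^*\sim\mathbb P$ under which all $X\in\mathcal X(1)$ are local martingales. Moreover, $\rho$ is continuous from below: $\rho(\xi_n)\to\rho(\xi)$ whenever $\xi_n,\xi\in L^\infty$ and $\xi_n\uparrow\xi$ a.s.*

Let $\mathcal Y_Q(y)$ be the set of nonnegative processes $Y$ with $Y_0=y$ such that $XY$ is a $Q$-supermartingale for every $X\in\mathcal X(1)$. For $x,y>0$ the value functions are

$$u_Q(x):=\sup_{X\in\mathcal X(x)}E_Q[\,U(X_T)\,],\qquad u(x):=\sup_{X\in\mathcal X(x)}\Phi(X_T),$$

$$v_Q(y):=\inf_{Y\in\mathcal Y_Q(y)}E_Q[\,V(Y_T)\,],\qquad v(y):=\inf_{Q\in\mathcal Q}\big(v_Q(y)+\gamma(Q)\big).$$

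A *dual solution at level $y$* is a pair $Q\in\mathcal Q$, $Y\in\mathcal Y_Q(y)$ with $E_Q[V(Y_T)]+\gamma(Q)=v(y)<\infty$. Derivatives are one-sided where necessary.

**Theorem 2.2** *Let Assumption 2.1 hold, and let $u(x)<\infty$ for some $x>0$. Then $u$ is finite and concave, and for all $x,y>0$,*

$$u(x)=\inf_{Q\in\mathcal Q}\ \sup_{X\in\mathcal X(x)}\big(E_Q[\,U(X_T)\,]+\gamma(Q)\big), \tag{3}$$

$$u(x)=\inf_{y>0}\big(v(y)+xy\big),\qquad v(y)=\sup_{x>0}\big(u(x)-xy\big). \tag{4}$$

*The function $v$ is convex, and*

$$u'(0+)=\infty,\qquad v'(\infty-)=0. \tag{5}$$

*At each level $y$ with $v(y)<\infty$ there is a dual solution $(\widehat Q,\widehat Y)$ that is maximal: for every dual solution $(Q,Y)$ at this level, $Q\ll\widehat Q$ and $Y_T=\widehat Y_T$ $Q$-a.s.*

These are the conclusions of [15, Theorem 2.4]. There it is assumed that $\rho$ is also sensitive and that

$$u_Q(x)<\infty\ \text{ for some } x>0 \text{ and some } Q\in\mathcal Q_e, \tag{6}$$

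$$\text{whenever } v(y)<\infty,\text{ some } Q\in\mathcal Q_e \text{ has } v_Q(y)<\infty. \tag{7}$$

Condition (6) implies our hypothesis, and the other two are not needed. This relaxation is a by-product of the proof, and we claim no priority for it; compare [8].

The second theorem contains [15, Theorem 2.6], since (6) also implies $\mathcal Q_e\neq\emptyset$.

**Theorem 2.3** *Let Assumption 2.1 hold. Suppose that $\mathcal Q_e\ne\emptyset$ and*

$$v_Q(y)<\infty\qquad\text{for all } Q\in\mathcal Q_e \text{ and } y>0. \tag{8}$$

*Then $u$ is finite and strictly concave, $v$ is finite and continuously differentiable, and*

$$u'(\infty-)=0,\qquad v'(0+)=-\infty. \tag{9}$$

*For each $x>0$ there is an optimal $\widehat X\in\mathcal X(x)$. If $v'(y)=-x$ and $(\widehat Q,\widehat Y)$ is any dual solution at level $y$, then*

$$\widehat X_T=I(\widehat Y_T)\qquad\widehat Q\text{-a.s.}, \tag{10}$$

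*and $(\widehat Q,\widehat X)$ is a saddle point:*

$$u(x)=\Phi(\widehat X_T)=E_{\widehat Q}[\,U(\widehat X_T)\,]+\gamma(\widehat Q)=u_{\widehat Q}(x)+\gamma(\widehat Q). \tag{11}$$

*Finally, if $\widehat Z$ is the density process of $\widehat Q$, then $\widehat X\widehat Y\widehat Z$ is a $\mathbb P$-martingale.*

## 3 Examples and counterexamples

Let $S$ be a Brownian motion under $P^*$, with its augmented filtration. By martingale representation, the terminal values of the processes in $\mathcal X(x)$ are the $g\ge0$ with $E^*[g]\le x$. Take $U(x)=2\sqrt x$. For $R_Q:=dQ/dP^*$, the Cauchy–Schwarz inequality and truncation give

$$u_Q(x)=2\sqrt{x\,E^*[R_Q^2]}.$$

If this value is finite, the only optimal terminal wealth is $xR_Q^2/E^*[R_Q^2]$. Fix $0<a\le1$ and define $\mathbb P$ and $Q_a$ by

$$R_{\mathbb P}=2^{-1/2}e^{S_T^2/(4T)},\qquad R_{Q_a}=1+a\operatorname{sign}(S_T).$$

Let $\gamma$ vanish on the segment joining $Q_a$ and $\mathbb P$ and be infinite elsewhere. Assumption 2.1 holds. Since $E^*[R_{\mathbb P}^2]=\infty$, every $Q\in\mathcal Q\setminus\{Q_a\}$ has $u_Q\equiv\infty$, and hence $v_Q\equiv\infty$. Theorem 2.2 applies because $u\le u_{Q_a}$, and it gives

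$$u(x)=2\sqrt{(1+a^2)x},\qquad v(y)=v_{Q_a}(y)=(1+a^2)/y.$$

**Example 3.1 (Duality without (6) and (7))** For $a=1$ the measure $Q_a$ is not equivalent to $\mathbb P$. Both (6) and (7) fail, although Theorem 2.2 applies.

**Example 3.2 (Finiteness of $v$ cannot replace (8))** For $a<1$, conditions (6) and (7) hold and $v$ is finite. An optimal strategy for the robust problem would also be optimal under $Q_a$, so its terminal wealth would be $g=xR_{Q_a}^2/(1+a^2)$. By symmetry $E^*[R_{\mathbb P}R_{Q_a}]=1$, and therefore

$$\Phi(g)\le\mathbb E[\,U(g)\,]=2\sqrt{x/(1+a^2)}<u(x).$$

Thus no optimal strategy exists.

## 4 Proofs

Let $\mathcal C(x)$ be the set of $g\in L^0_+$ dominated by $X_T$ for some $X\in\mathcal X(x)$. Let $\mathcal D(y)$ be the set of $h\in L^0_+$ dominated by $Y_T$ for some $Y\in\mathcal Y_{\mathbb P}(y)$. Besides basic analysis and conjugate functions of one real variable [14], we use three results. None of them involves a utility function or a set of priors.

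**(A) The superhedging duality** [9, Proposition 3.1]. If a measure $P^*$ as in Assumption 2.1 exists, then for $g,h\in L^0_+$ and $x,y>0$,

$$\begin{aligned} g\in\mathcal C(x)&\iff \mathbb E[gh']\le x\ \text{ for all } h'\in\mathcal D(1),\\ h\in\mathcal D(y)&\iff \mathbb E[g'h]\le y\ \text{ for all } g'\in\mathcal C(1).\end{aligned}$$

Hence $\mathcal C(x)=x\,\mathcal C(1)$ and $\mathcal D(y)=y\,\mathcal D(1)$ are convex and closed under a.s. convergence. Also, $\mathbb E[h]\le y$ on $\mathcal D(y)$, and $h^*:=dP^*/d\mathbb P$ is a strictly positive element of $\mathcal D(1)$.

**(B) The Komlós-type lemma** [3, Lemma A1.1]. For $f_n\in L^0_+$ there are $\tilde f_n\in\operatorname{conv}\{f_n,f_{n+1},\dots\}$ that converge a.s. in $[0,\infty]$. Applied twice, this holds for sequences of pairs. Our sequences are bounded in $L^1(\mathbb P)$ or $L^1(P^*)$, so the limits are finite.

**(C) The minimax theorem** [4, Theorem 2]. Let $G$ be a compact convex subset of a Hausdorff topological vector space, and let $K$ be a convex set. If $L:G\times K\to\mathbb R$ is concave and upper semicontinuous in its first argument and convex in its second, then $\sup_G\inf_KL=\inf_K\sup_GL$.

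We identify $Q\in\mathcal Q$ with $Z=dQ/d\mathbb P$ and write $\mathcal Z$ for the set of these densities. By (2), $\gamma$ is convex and lower semicontinuous in $L^1$.

**Lemma 4.1** *If $Z_n\in\mathcal Z$, $b:=\sup_n\gamma(Z_n)<\infty$, and $Z_n\to Z$ a.s., then $Z\in\mathcal Z$ and $\gamma(Z)\le\liminf_n\gamma(Z_n)$. Moreover, $\gamma$ attains the value $0$.*

**Proof:** The events $A_k:=\{\sup_nZ_n>k\}$ decrease to a null set. For $\lambda>0$, (2) and continuity from below give

$$\sup_n\mathbb E[\,Z_n;A_k\,]\le\frac{b+\rho(-\lambda \mathbf 1_{A_k})}{\lambda}\longrightarrow\frac b\lambda\qquad\text{as }k\uparrow\infty.$$

As $\lambda$ is arbitrary, $(Z_n)$ is uniformly integrable. So $Z_n\to Z$ in $L^1$, which proves the first assertion. For the second, apply (B) and the first assertion to a sequence with $\gamma(Z_n)\le1/n$. $\square$

For real numbers $z,h\ge0$ put

$$W(z,h):=\sup_{x>0}\big(zU(x)-hx\big).$$

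This convex function equals $zV(h/z)$ for $z>0$ and vanishes for $z=0$. It satisfies

$$W(z,h)\ge zU(1)-h. \tag{12}$$

Hence the *dual cost*

$$J(Z,h):=\mathbb E[\,W(Z,h)\,]+\gamma(Z)$$

is a well-defined convex functional from $\mathcal Z\times\mathcal D(y)$ to $(-\infty,\infty]$.

**Lemma 4.2** *Let $Q\in\mathcal Q$ have density $Z$. If $Y\in\mathcal Y_Q(y)$, then $ZY_T\in\mathcal D(y)$. If $h\in\mathcal D(y)$, then $Y_T\ge h/Z$ $Q$-a.s. for some $Y\in\mathcal Y_Q(y)$. Consequently,*

$$v_Q(y)+\gamma(Q)=\inf_{h\in\mathcal D(y)}J(Z,h). \tag{13}$$

**Proof:** The first assertion follows from (A), because $\mathbb E[ZY_TX_T]\le y$ for $X\in\mathcal X(1)$. For the second, take $Y'\in\mathcal Y_{\mathbb P}(y)$ with $Y'_T\ge h$. Let $(Z_t)$ be the density process of $Q$, and set $Y_t:=(Y'_t/Z_t)\mathbf 1_{\{Z_t>0\}}$. For $s\le t$ we have $\{Z_t>0\}\subset\{Z_s>0\}$ a.s. So for $A\in\mathcal F_s$ and $X\in\mathcal X(1)$,

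$$E_Q[X_tY_t;A]\le\mathbb E[X_tY'_t;A\cap\{Z_s>0\}]\le\mathbb E[X_sY'_s;A\cap\{Z_s>0\}]=E_Q[X_sY_s;A].$$

Thus $Y\in\mathcal Y_Q(y)$. Since $V$ is decreasing, (13) follows. $\square$

Integrating $U(X_T)\le V(Y_T)+X_TY_T$ gives the weak duality inequalities

$$u_Q(x)\le v_Q(y)+xy,\qquad u(x)\le\inf_{Q\in\mathcal Q}\big(u_Q(x)+\gamma(Q)\big)\le v(y)+xy. \tag{14}$$

The next lemma provides the converse and is the main step. Note that $u\ge U$, as constant wealth is admissible.

**Lemma 4.3** *Let $y>0$ and suppose that $c:=\sup_{x>0}(u(x)-xy)<\infty$. Then $J(Z,h)\le c$ for some $(Z,h)\in\mathcal Z\times\mathcal D(y)$.*

**Proof:** Let $K:=\mathcal Z\times\mathcal D(y)$ and $G_n:=\{g\in L^\infty\,|\,1/n\le g\le n\}$. On $G_n\times K$ consider

$$L(g;Z,h):=\mathbb E[\,ZU(g)-hg\,]+\gamma(Z).$$

For $g\in G_n$, the number $x:=\sup_{h\in\mathcal D(1)}\mathbb E[hg]$ lies in $[1/n,n]$, and $g\in\mathcal C(x)$ by (A). Therefore

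$$\inf_{(Z,h)\in K}L(g;Z,h)=\Phi(g)-xy\le u(x)-xy\le c.$$

For $(Z,h)\in K$, on the other hand, pointwise maximization gives

$$\sup_{g\in G_n}L(g;Z,h)=\mathbb E[\,W_n(Z,h)\,]+\gamma(Z),\qquad W_n(z,h):=\max_{1/n\le x\le n}\big(zU(x)-hx\big).$$

Indeed, a measurable maximizer is $(I(h/Z)\vee\frac1n)\wedge n$ on $\{Z>0\}$, with $I(0):=\infty$, and $\frac1n$ on $\{Z=0\}$.

The set $G_n$ is convex and weakly compact in $L^2$. In $g$, the function $L$ is concave and, by dominated convergence, norm continuous on $G_n$. It is therefore weakly upper semicontinuous. In $(Z,h)$ it is convex. So (C) yields $(Z_n,h_n)\in K$ with

$$\mathbb E[\,W_n(Z_n,h_n)\,]+\gamma(Z_n)\le c+1/n. \tag{15}$$

The functions $W_n$ are convex and increase with $n$. Hence (15) remains true if $(Z_n,h_n)$ is replaced by a convex combination of pairs with indices $m\ge n$. By (B) we may thus assume that $(Z_n,h_n)\to(Z,h)$ a.s., where $h\in\mathcal D(y)$. Since $W_n$ also satisfies (12), we have $\gamma(Z_n)\le c+1+y-U(1)$. Lemma 4.1 now gives $Z\in\mathcal Z$ and $\gamma(Z)\le\liminf_n\gamma(Z_n)$.

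For each $x>0$ and all $n\ge x\vee x^{-1}$,

$$W_n(Z_n,h_n)-Z_nU(x)+xh_n\ge0. \tag{16}$$

Letting $n\uparrow\infty$ and taking the supremum over $x$ shows that $\liminf_nW_n(Z_n,h_n)\ge W(Z,h)$ a.s. Now apply Fatou's lemma to the left side of (16) with $x=\varepsilon$. Because $\mathbb E[Z_n]=\mathbb E[Z]=1$, $\mathbb E[h_n]\le y$, and $h\ge0$, we obtain

$$\mathbb E[\,W(Z,h)\,]\le\liminf_{n\uparrow\infty}\mathbb E[\,W_n(Z_n,h_n)\,]+\varepsilon y.$$

Together with (15), this gives $J(Z,h)\le c+\varepsilon y$ for every $\varepsilon>0$. $\square$

**Proof of Theorem 2.2:** The function $u\ge U$ is nondecreasing and inherits concavity from $\Phi$. Being finite at one point, it is finite on $(0,\infty)$.

By (13), (14), and Lemma 4.3, the second identity in (4) holds, so $v$ is convex and nonincreasing. They also show that, whenever $v(y)<\infty$, some $(Z,h)\in\mathcal Z\times\mathcal D(y)$ has $J(Z,h)=v(y)$. We call such a pair *optimal*. The first identity in (4) is biconjugation for the finite, concave, nondecreasing function $u$. Taking the infimum over $y$ in (14) then gives (3).

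We turn to (5). By (4), $v$ is finite for large $y$, and $v'(\infty-)=\lim_{y\uparrow\infty}v(y)/y$ lies in $[-x,0]$ for every $x>0$. So $v'(\infty-)=0$. If $v(y)<\infty$ and $(Z,h)$ is optimal, then the strict monotonicity of $V$ gives

$$v(y+\delta)\le J(Z,h+\delta h^*)<J(Z,h)=v(y)\qquad\text{for }\delta>0. \tag{17}$$

If $u'(0+)$ were finite, (4) would give $v(y)=u(0+)<\infty$ for all $y>u'(0+)$, contradicting (17).

It remains to construct a maximal solution when $v(y)<\infty$. Among all sequences $(Z_k,h_k)_{k\ge1}$ of optimal pairs, choose one that maximizes $\mathbb P[\,\bigcup_k\{Z_k>0\}\,]$. The maximum is attained because countably many sequences can be merged into one. Put

$$(\widehat Z,\widehat h):=\sum_{k\ge1}2^{-k}(Z_k,h_k).$$

Then $\widehat Z$ is the density of a probability measure $\widehat Q$, and $\widehat h\in\mathcal D(y)$ by (A). Both $W$ and $\gamma$ are suprema of continuous affine functions, and (12) permits termwise integration. Hence $J(\widehat Z,\widehat h)\le\sum_k2^{-k}J(Z_k,h_k)=v(y)$. So $\widehat Q\in\mathcal Q$, and Lemma 4.2 turns $\widehat h$ into a dual solution $(\widehat Q,\widehat Y)$.

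Let $(Q,Y)$ be any dual solution, and let $Z=dQ/d\mathbb P$. The pair $(Z,ZY_T)$ is optimal, so the choice of the sequence forces $\{Z>0\}\subset\{\widehat Z>0\}$ a.s. This means that $Q\ll\widehat Q$. The pair $(\widehat Z,\widehat Z\widehat Y_T)$ is optimal too, and the midpoint of the two pairs has cost at least $v(y)$. The convexity inequality for $W$ at this midpoint is therefore an a.s. equality. On $\{Z>0\}$, with $\lambda:=Z/(Z+\widehat Z)\in(0,1)$, it reads

$$V\big(\lambda Y_T+(1-\lambda)\widehat Y_T\big)=\lambda V(Y_T)+(1-\lambda)V(\widehat Y_T)<\infty.$$

By strict convexity, $Y_T=\widehat Y_T$ $Q$-a.s. $\square$

From now on we assume the hypotheses of Theorem 2.3 and fix the density $Z^e$ of a measure in $\mathcal Q_e$. By (8) and (14), $v$ and $u$ are finite, so Theorem 2.2 applies.

**Lemma 4.4** *Under the hypotheses of Theorem 2.3, for each $x>0$ there is $\widehat X\in\mathcal X(x)$ with $\Phi(\widehat X_T)=u(x)$.*

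**Proof:** Take $g_n\in\mathcal C(x)$ with $\Phi(g_n)\ge u(x)-1/n$. By concavity and (B) we may assume that $g_n\to g\in\mathcal C(x)$ a.s.

Fix $Z\in\mathcal Z$ and $\varepsilon>0$. The density $Z':=(Z+Z^e)/2$ defines a measure in $\mathcal Q_e$. By (8) and (13), there is $h\in\mathcal D(\varepsilon)$ such that $W(Z',h)$ is integrable. We have

$$ZU(g_n)\le2Z'U^+(g_n)\le2W^+(Z',h)+2hg_n,$$

and the same holds for $g$. Apply Fatou's lemma to the difference of the two outer terms. Since $\mathbb E[hg_n]\le\varepsilon x$ and $0\le\mathbb E[hg]\le\varepsilon x$, we get

$$u(x)\le\limsup_{n\uparrow\infty}\mathbb E[\,ZU(g_n)\,]+\gamma(Z)\le\mathbb E[\,ZU(g)\,]+\gamma(Z)+2\varepsilon x.$$

As $\varepsilon$ and $Z$ are arbitrary, $\Phi(g)\ge u(x)$. Any $\widehat X\in\mathcal X(x)$ with $\widehat X_T\ge g$ is then optimal. $\square$

**Proof of Theorem 2.3:** For $x,y>0$, (4) shows that

$$u(x)=v(y)+xy \tag{18}$$

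holds if and only if $y$ is a supergradient of $u$ at $x$, and if and only if $-x$ is a subgradient of $v$ at $y$. In particular it holds if $v'(y)=-x$.

Assume (18). Let $\widehat X\in\mathcal X(x)$ be optimal, as provided by Lemma 4.4, and let $(\widehat Q,\widehat Y)$ be any dual solution at level $y$. Then

$$u(x)\le E_{\widehat Q}[\,U(\widehat X_T)\,]+\gamma(\widehat Q)\le E_{\widehat Q}[\,V(\widehat Y_T)+\widehat X_T\widehat Y_T\,]+\gamma(\widehat Q)\le v(y)+xy=u(x),$$

so all three inequalities are equalities. The first gives (11), because $u_{\widehat Q}(x)+\gamma(\widehat Q)\le v(y)+xy$ by (14). The second gives $U(\widehat X_T)=V(\widehat Y_T)+\widehat X_T\widehat Y_T$ $\widehat Q$-a.s., which is (10). The third gives

$$xy=E_{\widehat Q}[\,\widehat X_T\widehat Y_T\,]=E_{\widehat Q}[\,I(\widehat Y_T)\widehat Y_T\,]. \tag{19}$$

The $\widehat Q$-supermartingale $\widehat X\widehat Y$ starts at a value of at most $xy$, so (19) makes it a $\widehat Q$-martingale. By Bayes' rule, $\widehat X\widehat Y\widehat Z$ is a $\mathbb P$-martingale.

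By (19), for each $y>0$ at most one $x>0$ satisfies (18). By (17), all subgradients of $v$ are strictly negative. Thus the finite convex function $v$ has exactly one subgradient at each point, and so it is continuously differentiable.

Next, all supergradients of $u$ are strictly positive. Otherwise $u(x)=\sup u\ge\sup U$ for some $x$, and in particular $\sup U<\infty$. But an optimal $\widehat X\in\mathcal X(x)$ and a measure $Q$ with $\gamma(Q)=0$, which exists by Lemma 4.1, give $u(x)\le E_Q[U(\widehat X_T)]<\sup U$.

Hence every $x>0$ satisfies (18) for some $y>0$, and distinct points $x$ never share a supergradient. It follows that $u$ is strictly concave. It also follows that $-v'$ takes every value in $(0,\infty)$, so that $v'(0+)=-\infty$. Finally, (14) gives $0\le u'(\infty-)=\lim_{x\uparrow\infty}u(x)/x\le y$ for every $y>0$. This completes the proof of (9). $\square$
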